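\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Noisy Polynomial Deep Teams in Polylogarithmic Time: The Accuracy Exponent $7/4$ for Fixed Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep team consists of $n$ agents that interact through their empirical distribution, observe the empirical distribution of their states, and use identical deterministic control laws within each sub-population. Its dynamic program takes time polynomial in $n$, while its mean-field approximation guarantees an error of order $n^{-1/2}$. We study how accurate a solution can be when the running time is only polylogarithmic in $n$. We assume polynomial transition probabilities and costs, nondegenerate noise, and a fixed number of local states. For a fixed horizon, we compute the optimal cost and a strategy in polylogarithmic time with error $n^{-7/4}$, up to logarithmic factors. No convexity or uniqueness is required. For one population with two states, any error $\varepsilon$ is reached in time polylogarithmic in $n/\varepsilon$. With at least three states and three stages, and with the model as part of the input, the exponent $7/4$ cannot be increased unless quadratic residuosity is decidable in randomized polynomial time. For arbitrary horizons and for discounted costs, we show that $\sqrt n$ quantization levels per coordinate give any accuracy without a stability condition, if each grid point stores polynomials of polylogarithmic degree. The algorithms extend to teams with a major agent.
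\end{abstract}

\section{Introduction}

Large cooperative systems, such as vehicle fleets, flexible electric loads and users of a shared service, are often modelled as teams of controlled Markov chains that interact through their empirical distribution. Arabneydi and Mahajan~\cite{AM} showed that when the agents share the empirical distribution of their states and use identical control laws, this distribution is the state of a dynamic program. Arabneydi and Aghdam~\cite{AA} developed the approach for several sub-populations under the name of deep teams, and called the shared distribution the deep state.

If the deep state has $D$ free coordinates, the dynamic program for $n$ agents has on the order of $n^D$ states. This is polynomial, but a million agents with four local states already have more than $10^{17}$ deep states. The remedy in~\cite{AA} is to pass to the infinite population and to quantize with $r$ levels. The resulting error bound is of order $n^{-1/2}+1/r$, with a constant that may grow exponentially in the horizon.

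The rate $n^{-1/2}$, or a slower one on continuous state spaces, is the standard guarantee for nonconvex mean-field control~\cite{GG,Cecchin,MP,LT}. Finite approximations and subsampling of agents are studied in~\cite{BBK,AKQ}. The method of~\cite{AKQ} can be run in time polylogarithmic in $n$, and its error bound is then an inverse power of $\log n$. Faster rates are known in more special settings. Uncontrolled smooth models admit a correction of order $1/n$~\cite{GV}. Restless bandits admit very small gaps when the limiting linear program is nondegenerate~\cite{GGY}, and a Gaussian approximation gives a gap of nearly $1/n$ under a uniqueness assumption~\cite{YWY}.

In this paper, we ask how much accuracy is available in time polynomial in $\log n$, the number of digits needed to write down the population size. We consider polynomial models with nondegenerate noise, and we fix the horizon and the number of local states. With two states, every power of $1/n$ is attainable. With more states, $n^{-7/4}$ is attainable up to logarithmic factors. A better exponent for three states and three stages would give a fast algorithm for counting modular square roots.

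The exponent arises as follows. The deep state fluctuates in a window of $L\approx\sqrt n$ lattice points per coordinate. In this window the value function varies by about $n^{-1/2}$ and is a minimum of smooth functions. A Bellman update is therefore a lattice average of a function with creases. Replacing the average by an integral can cause a relative error of order $L^{-2}$. We show that the leading part of this error comes from nearly flat creases with nearly rational normals, which can be found and accounted for quickly. The remainder has order $L^{-5/2}$ and can encode the number of square roots of an integer modulo another. Finally, $n^{-1/2}L^{-5/2}\approx n^{-7/4}$.

The proofs use several classical ideas. Local polynomial expansions of a smoothing kernel come from the fast Gauss transform~\cite{GS}. The separate treatment of rational slopes, and the order of the remainder for a disc, belong to the theory of lattice points~\cite{Huxley,GK}. Our derivative and covering estimates for semi-algebraic functions follow arguments of Yomdin~\cite{YC}. Related algorithms count lattice points in polyhedra of fixed dimension~\cite{Barvinok} and compute the volume of a fixed semi-algebraic set to high precision~\cite{LMS}. Here the regions are curved and their degree grows with $n$, so we prove the required statements directly.

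Section~\ref{sec:form} formulates the problems and lists the contributions. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:hard} proves the lower bound. Sections~\ref{sec:long} and~\ref{sec:major} treat long horizons and a major agent. Section~\ref{sec:conc} concludes the paper.

\section{Problem Formulation}\label{sec:form}

We write $\|\cdot\|$ for the infinity norm, $\log$ for the logarithm to base two, $t_+=\max(t,0)$, and $\mathrm e(t)=\exp(2\pi i t)$. Time is counted in bit operations, and $n$ is given in binary.

\subsection{Model}

Consider $n\ge2$ agents divided into $K$ sub-populations. The agents of sub-population $k$ have states in a finite set $\mathcal X^k$ with at least two elements. These sets are disjoint, and $\mathcal X$ is their union. Actions lie in a finite set $\mathcal U$. Let $\mathfrak D_t$ be the empirical distribution of all $n$ state-action pairs at time $t\le T$. Its marginal $d_t$ on $\mathcal X$ is the \emph{deep state}. The initial deep state $d_1$ is given.

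Conditionally on the past, the agents move independently, each within its own state space. An agent in state $x$ that takes action $u$ moves to $y$ with probability $\mathbb P_t(y\mid x,u,\mathfrak D_t)$. The team pays $c_t(\mathfrak D_t)$.

Choose one reference state in each $\mathcal X^k$. The deep state is determined by its other
\[
D=|\mathcal X|-K
\]
coordinates. We identify it with these coordinates, and put $z_t=nd_t\in\Z^D$. Let $\mathcal P\subset\R^D$ be the set of distributions that give each $\mathcal X^k$ the same mass as $d_1$. The case $D=1$ is one population with two states.

\subsection{Admissible strategy}

As in~\cite{AA}, we use fair strategies under deep-state sharing. A strategy $\mathbf g$ selects a \emph{local law} $\gamma_t\in\mathcal G=\mathcal U^{\mathcal X}$ as a function of $d_1,\dots,d_t$, and every agent in state $x$ takes the action $\gamma_t(x)$. Its cost is $J(\mathbf g)=\E\sum_{t=1}^Tc_t(\mathfrak D_t)$, and $J^*$ is the minimum over these strategies.

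For fixed $\gamma$, the distribution $\mathfrak D$ is an affine function of $d$. Denote the resulting cost by $\ell_t(d,\gamma)$ and the transition probabilities by $p_{xy}(d)$, where $t$ and $\gamma$ are suppressed. Define
\begin{align*}
f_t(d,\gamma)(y)&=\sum_{x\in\mathcal X} d(x)p_{xy}(d),\\
\Gamma_{yy'}(d)&=\sum_{x\in\mathcal X} d(x)p_{xy}(d)p_{xy'}(d).
\end{align*}
The size and regularity of the model are measured by one given integer $H\ge2$.

\begin{Assumption}[\textbf{Polynomial data}]\label{as:poly}
The functions $\mathbb P_t(y\mid x,u,\cdot)$ and $c_t$ are polynomials with rational coefficients. Their degrees, their lengths in bits, and $|\mathcal U|$ are at most $H$. For all $t$ and $\gamma$, the functions $p_{xy}$ and $\ell_t(\cdot,\gamma)$ are bounded by $H$ in absolute value and are $H$-Lipschitz on $\mathcal P$.
\end{Assumption}

\begin{Assumption}[\textbf{Nondegenerate noise}]\label{as:noise}
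There are sets $\mathcal M_t\subseteq\mathcal P$ with $d_1\in\mathcal M_1$ such that, for every $t<T$, $d\in\mathcal M_t$ and $\gamma\in\mathcal G$:
\begin{enumerate}
\item the graph that joins $y\ne y'$ when $\Gamma_{yy'}(d)\ge1/H$ is connected on each $\mathcal X^k$;
\item every point of $\mathcal P$ within distance $1/H$ of $f_t(d,\gamma)$ lies in $\mathcal M_{t+1}$.
\end{enumerate}
\end{Assumption}

\begin{Remark}
\emph{Assumption~\ref{as:noise} holds with $\mathcal M_t=\mathcal P$ and $H\ge\delta^{-3}$ if each sub-population has at least $\delta n$ agents and all transition probabilities within it are at least $\delta$. Sparse transitions are also allowed. For a fixed model, horizon and $d_1$, continuity shows that it suffices for the graphs of positive $\Gamma_{yy'}$ to be connected along the finitely many trajectories $m_{t+1}=f_t(m_t,\gamma_t)$ from $d_1$.}
\end{Remark}

Given the past, the law $\Pi_t(\cdot\mid z,\gamma)$ of $z_{t+1}$ depends only on $z_t=z$ and $\gamma_t=\gamma$. Its characteristic function is
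\begin{equation}\label{eq:cf}
\varphi(\vartheta)=\prod_{x\in\mathcal X}\Big(\sum_{y\in\mathcal X}p_{xy}(z/n)\exp(i\vartheta_y)\Big)^{z(x)},
\end{equation}
where $z(x)$ is the number of agents in state $x$, and $\vartheta_y=0$ at the reference states. This is the joint form of the deep Chapman--Kolmogorov equation of~\cite{AA}. Hence $J^*=V_1(z_1)$, where $V_{T+1}=0$ and
\begin{equation}\label{eq:dp}
\begin{aligned}
Q_t(z,\gamma)&=\ell_t(z/n,\gamma)+\sum_{z'}\Pi_t(z'\mid z,\gamma)V_{t+1}(z'),\\
V_t(z)&=\min_{\gamma\in\mathcal G}Q_t(z,\gamma).
\end{aligned}
\end{equation}

An algorithm returns a number $\hat J$ and a strategy $\mathbf g$. Its error is
\[
\Err=|\hat J-J^*|+\big(J(\mathbf g)-J^*\big).
\]
The second term is the price of computation of~\cite{AA}.

\begin{Problem}\label{pr:1}
For fixed $D$ and $T$, make $\Err$ as small as possible in time polynomial in $H$ and $\log n$.
\end{Problem}

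\begin{Problem}\label{pr:2}
Determine which errors cannot be reached in such time.
\end{Problem}

Under Assumptions~\ref{as:poly} and~\ref{as:noise}, and for fixed $D$, our contributions are as follows.
\begin{enumerate}
\item For fixed $T$, the error $n^{-7/4}$ is reached in polylogarithmic time, up to logarithmic factors (Theorem~\ref{th:main}).
\item For fixed $T$ and $D=1$, any error $\varepsilon$ is reached in time polylogarithmic in $n/\varepsilon$ (Theorem~\ref{th:two}).
\item For $D\ge2$ and $T\ge3$, an exponent above $7/4$ would decide quadratic residuosity, and one above $5/2$ would solve NP-complete problems (Theorem~\ref{th:hard}).
\item For any horizon or discount factor, about $n^{D/2}$ stored numbers per stage give any accuracy (Theorem~\ref{th:long} and Corollary~\ref{co:disc}).
\end{enumerate}

We use some short-hand notation. The letter $C$ denotes constants that depend only on $D$. Given $\varepsilon\in(0,1]$, let
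\[
b=b_0+H+\lceil\log(nT/\varepsilon)\rceil,
\]
where $b_0$ is a large integer depending only on $D$. The symbol $\B$ stands for any quantity bounded by $b^C$. A quantity is \emph{negligible} if its absolute value is at most $2^{-b^2+Cb}$. It remains so after multiplication by fixed powers of $n$, $T$ and $b$, and it is smaller than $\varepsilon/n^2$.

A subset of $\R^j$, $j\le C$, is \emph{tame} if one can compute in time $\B$ a description of it as a Boolean combination of integer polynomial inequalities of degree $\B$. A function is tame if its graph is. For a fixed number of variables, quantifier elimination and cylindrical decomposition take polynomial time~\cite{Collins,BPR}. This gives the following facts.
\begin{itemize}
\item A set defined from tame sets by a first-order formula of length $\B$ in at most $C$ variables is tame.
\item Any $\B$ tame sets have an adapted cylindrical decomposition into $\B$ tame cells. In particular, a tame set with finite fibres in the last coordinate is a disjoint union of $\B$ graphs of tame functions.
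\item The finite endpoints of a tame subset of $\R$ are bounded by $2^{\B}$. In time $\B$, they can be computed to $\B$ bits and compared with rationals of $\B$ bits.
\item On any line, a tame set has $\B$ components, and a tame function is $C^1$ and monotone on each of $\B$ pieces.
\end{itemize}

\section{Main results for Problem~\ref{pr:1}}\label{sec:alg}

We first show how to sum a piecewise polynomial function over a large lattice. We then reduce~\eqref{eq:dp} to such sums.

\subsection{Sums over the lattice}

\begin{Lemma}\label{le:int}
Let $F:\R^j\to\R$, $1\le j\le D$, be tame, bounded by $2^{\B}$, and zero outside $[-2^{\B},2^{\B}]^j$. Then
\[
\int_{\R^j}F\qquad\text{and}\qquad\sum_{m\in\Z}\int_{\R^{j-1}}F(m,y)\,dy
\]
can be computed with negligible error in time $\B$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:int}.
\end{proof}

Lemma~\ref{le:int} allows one discrete coordinate. The next lemma is the main technical result and allows all coordinates to be discrete.

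\begin{Lemma}\label{le:lat}
Let $2\le L\le 2^b$ be an integer. Let $F:\R^D\to\R$ be tame, continuous, and zero outside $[-L,L]^D$. Suppose that at each point of this cube, $F$ equals one of $\B$ given rational polynomials of degree and length $\B$, each bounded by $1$ in absolute value on the cube. Then $\sum_{z\in\Z^D}F(z)$ can be computed in time $\B$ with error at most $\B L^{D-5/2}$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:lat}.
\end{proof}

\subsection{Quantization with $\sqrt n$ levels}

Let $C_1$ be a constant depending only on $D$, chosen larger than the exponents below require. If $n<b^{C_1}$, then~\eqref{eq:dp} can be solved directly in time $\B T$ with negligible error, by rounding to $b^2$ binary places. We therefore assume $n\ge b^{C_1}$ up to and including Proposition~\ref{pp:dp}. Put
\[
L=\lceil\sqrt n\rceil,\qquad \omega=\min\{2HT,\;D(2DH)^TL/n\}.
\]

\begin{Lemma}\label{le:lip}
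Under Assumption~\ref{as:poly}, for all $t$, $\gamma$ and count vectors $z,\tilde z$,
\[
|Q_t(z,\gamma)-Q_t(\tilde z,\gamma)|\le\omega\max\{1,\|z-\tilde z\|/L\}.
\]
The same bound holds for $V_t$.
\end{Lemma}
\begin{proof}
The bound $2HT$ follows from $|\ell_t|\le H$. Let $\Lambda_t/n$ be the largest change in $Q_t$ caused by changing the state of one agent. Such a change alters the transition law of any other agent by at most $(D+1)H/(2n)$ in total variation. Under an optimal coupling of each agent, the expected number of agents that differ at the next step is at most $1+(D+1)H/2\le2DH$. Thus $\Lambda_t\le H+2DH\Lambda_{t+1}$, and $\Lambda_t\le(2DH)^T$. Any two count vectors are joined by at most $D\|z-\tilde z\|$ such changes.
\end{proof}

For $q\in L\Z^D$, define the cube $\square_q=q+[-L,L]^D$ and the weight
\[
\chi_q(z)=\prod_{i=1}^D\big(1-|z_i-q_i|/L\big)_+ .
\]
These weights sum to one. Let $\rho=H+2D+b+1$ and
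\[
\mathcal N_t(q,\gamma)=\{q'\in L\Z^D:\|q'-nf_t(q/n,\gamma)\|\le\rho L\}.
\]
The \emph{active} points are defined by $\mathcal Q_1=\{nd_1\}$ and
\[
\mathcal Q_{t+1}=\bigcup_{q\in\mathcal Q_t,\ \gamma\in\mathcal G}\mathcal N_t(q,\gamma).
\]
At time $1$, the cube $\square_q$ means the single point $q=nd_1$.

\begin{Lemma}\label{le:cubes}
Let Assumptions~\ref{as:poly} and~\ref{as:noise} hold. Then $\square_q\subseteq n\mathcal M_t$ for every $q\in\mathcal Q_t$, and
\begin{equation}\label{eq:count}
|\mathcal Q_t|\le\B\min\{H^{CT},\,n^{D/2}\}.
\end{equation}
If $z_t\in\square_q$ and $\gamma_t=\gamma$, then $\sum_{q'\in\mathcal N_t(q,\gamma)}\chi_{q'}(z_{t+1})=1$ except with negligible probability.
\end{Lemma}
\begin{proof}
For $d\in\mathcal M_t$, every state $y$ has a neighbour $y'$, so $f_t(d,\gamma)(y)\ge\Gamma_{yy'}(d)\ge1/H$. Since $(\rho+1)L/n\le1/(2DH)$, the cubes of $\mathcal N_t(q,\gamma)$ lie in $n\mathcal P$, and hence in $n\mathcal M_{t+1}$. The first claim follows by induction.

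The map $f_t(\cdot,\gamma)$ is $(H+2D)$-Lipschitz. Each point of $\mathcal Q_t$ is therefore within $\rho L(H+2D)^t$ of $nm_t$ for one of the $|\mathcal G|^{t-1}$ trajectories $m_{s+1}=f_s(m_s,\gamma_s)$ from $d_1$. Also, $n\mathcal P$ contains at most $(L+1)^D$ grid points. This proves~\eqref{eq:count}.

By Hoeffding's inequality, $\|z_{t+1}-nf_t(z_t/n,\gamma)\|\le bL$ except with probability $2D\exp(-2b^2)$. On this event, $z_{t+1}$ is within $(\rho-1)L$ of $nf_t(q/n,\gamma)$, which gives the last claim.
\end{proof}

We use Markov's inequality: a polynomial $P$ of degree $r$ satisfies $|P'|\le r^2L^{-1}\max|P|$ on an interval of length $2L$. Since $n\ge b^{C_1}$, it follows that
\begin{equation}\label{eq:markov}
\max_{\square}|P|\le2\max_{\text{integer points of }\square}|P|
\end{equation}
for polynomials of degree $\B$ on a cube $\square_q$ or a product of two such cubes.

\begin{Lemma}\label{le:ker}
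Let Assumptions~\ref{as:poly} and~\ref{as:noise} hold. For $t<T$, $q\in\mathcal Q_t$, $\gamma\in\mathcal G$ and $q'\in\mathcal N_t(q,\gamma)$, one can compute in time $\B$ a rational polynomial $\hat\Pi_{q'}(z,z')$ of degree $\B$ with the following properties. It differs negligibly from $\Pi_t(z'\mid z,\gamma)$ at the integer points of $\square_q\times\square_{q'}$, and $|\hat\Pi_{q'}|\le\B L^{-D}$ on this product.
\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:ker}.
\end{proof}

\subsection{Dynamic program for Problem~\ref{pr:1}}

\begin{Proposition}\label{pp:dp}
Let Assumptions~\ref{as:poly} and~\ref{as:noise} hold, let $n\ge b^{C_1}$, and put $S=\sum_{t\le T}|\mathcal Q_t|$. One can compute $\hat J$ and a fair strategy with either of the following guarantees:
\begin{enumerate}
\item[(a)] time $\B S$ and $\Err\le\B T^2\omega n^{-5/4}$, provided $T\le n$;
\item[(b)] time $\B Sn^{(D-1)/2}$ and $\Err\le\varepsilon$.
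\end{enumerate}
The strategy is stored in $\B S$ bits, and each of its decisions takes time $\B$.
\end{Proposition}
\begin{proof}
For each $t$, $q\in\mathcal Q_t$ and $\gamma$, we construct a polynomial $\hat Q_{t,q,\gamma}$. Let $\varepsilon_t$ be the largest difference between $\hat Q_{t,q,\gamma}(z)$ and $Q_t(z,\gamma)$, over all $q$, $\gamma$ and integer $z\in\square_q$. At time $T$ we use the cost itself, so $\varepsilon_T=0$.

Suppose that stage $t+1$ is done and that $\varepsilon_{t+1}\le\omega$. Put $\hat V_{q'}=\min_{\gamma'}\hat Q_{t+1,q',\gamma'}$. Fix $q$ and $\gamma$, and let $a=\hat V_{q''}(q'')$ for one $q''\in\mathcal N_t(q,\gamma)$. Consider the polynomial
\begin{multline}\label{eq:update}
z\mapsto\ell_t(z/n,\gamma)+a\\
+\sum_{q'\in\mathcal N_t(q,\gamma)}\sum_{z'\in\Z^D}\hat\Pi_{q'}(z,z')\chi_{q'}(z')\big(\hat V_{q'}(z')-a\big).
\end{multline}
By Lemmas~\ref{le:cubes} and~\ref{le:ker}, it differs from $Q_t(z,\gamma)$ at integer $z\in\square_q$ by at most $\varepsilon_{t+1}$ plus a negligible amount.

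Expand $\hat\Pi_{q'}(z,z')=\sum_jw_j(z')P_j((z-q)/L)$ in products $P_j$ of Legendre polynomials. At time $1$, set $z=q$ and use a single constant term. There are $\B$ terms, $|P_j|\le1$ on $[-1,1]^D$, and orthogonality gives $|w_j|\le\B L^{-D}$ on $\square_{q'}$. It remains to compute the lattice sums of the $\B$ functions
\[
F=w_j\chi_{q'}(\hat V_{q'}-a).
\]

For (a), Lemma~\ref{le:lip} and~\eqref{eq:markov} show that each $\hat Q_{t+1,q',\gamma'}$ stays within $6\omega$ of its value at $q'$ throughout $\square_{q'}$. Those whose value at $q'$ exceeds the minimum by more than $12\omega$ never attain the minimum, and are discarded. By Lemma~\ref{le:lip}, the others are within $\B\omega$ of $a$. The weight $\chi_{q'}$ has $2^D$ polynomial pieces and vanishes on the boundary of the cube. Thus a translate of $F$, divided by $\B\omega L^{-D}$, satisfies Lemma~\ref{le:lat}. Each sum is obtained with error $\B\omega L^{-5/2}$.

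Let $\hat Q_{t,q,\gamma}$ be~\eqref{eq:update} with the computed sums. Since $\omega\ge n^{-1/2}$, negligible terms are absorbed, and
\[
\varepsilon_t\le\varepsilon_{t+1}+\B\omega n^{-5/4}.
\]
We round $a$ and the sums to $b^2$ binary places. The degree of~\eqref{eq:update} does not depend on the polynomials of stage $t+1$. Hence the same bounds $\B$ apply at every stage. Since $T\le n$ and $n\ge b^{C_1}$, we get $\varepsilon_t\le\B T\omega n^{-5/4}\le\omega$, and the induction continues.

For (b), apply Lemma~\ref{le:int} with $j=1$ to each of the $(2L+1)^{D-1}$ lattice lines of the cube in one coordinate direction. Then every $\varepsilon_t$ is negligible.

Let $\hat J$ be the minimum of the values computed at time $1$. At time $t$, the strategy takes the first active cube that contains $z_t$ and chooses a law minimizing $\hat Q_{t,q,\gamma}(z_t)$. If there is no such cube, it uses a fixed law. By Lemma~\ref{le:cubes}, this happens with negligible probability. The identity
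\[
J(\mathbf g)-J^*=\E\sum_{t=1}^T\big(Q_t(z_t,\gamma_t)-V_t(z_t)\big)
\]
now bounds $\Err$ by $\varepsilon_1+2\sum_t\varepsilon_t$ plus a negligible amount.
\end{proof}

\begin{Theorem}\label{th:main}
Let Assumptions~\ref{as:poly} and~\ref{as:noise} hold. A deterministic algorithm computes $\hat J$ and a fair strategy in time $(H^T\log n)^C$ with
\[
\Err\le(H^T\log n)^C\,n^{-7/4},
\]
where $C$ depends only on $D$.
\end{Theorem}
\begin{proof}
Take $\varepsilon=1$, so that $b\le(H^T\log n)^C$. If $n<b^{C_1}$ or $n<T$, solve~\eqref{eq:dp} directly. Otherwise use Proposition~\ref{pp:dp}(a), the first bound in~\eqref{eq:count}, and $\omega\le H^{CT}n^{-1/2}$.
\end{proof}

\begin{Theorem}\label{th:two}
Let Assumptions~\ref{as:poly} and~\ref{as:noise} hold for one population with two states. For every $\varepsilon\in(0,1]$, a deterministic algorithm computes $\hat J$ and a fair strategy with $\Err\le\varepsilon$ in time $(H^T\log(n/\varepsilon))^C$, where $C$ is an absolute constant.
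\end{Theorem}
\begin{proof}
If $n<b^{C_1}$, solve~\eqref{eq:dp} directly. Otherwise use Proposition~\ref{pp:dp}(b) with $D=1$ and the first bound in~\eqref{eq:count}.
\end{proof}

\section{Main results for Problem~\ref{pr:2}}\label{sec:hard}

Fix $D\ge2$ and $T\ge3$. Let $\mathcal C$ be the class of single-population models that satisfy Assumption~\ref{as:poly} with $H\ge36D^2$ and whose transition probabilities are all at least $1/(6D)$. These models satisfy Assumption~\ref{as:noise}.

\begin{Definition}[\textbf{Attainable exponent}]
An exponent $\alpha$ is attainable if a randomized algorithm, running in time polynomial in $H$ and $\log n$, solves one of the following two tasks on all of $\mathcal C$ with probability at least $2/3$:
\begin{enumerate}
\item approximate $J^*$ within $(H\log n)^{O(1)}n^{-\alpha}$;
\item return the first local law of a fair strategy whose cost exceeds $J^*$ by at most this amount.
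\end{enumerate}
\end{Definition}

By Theorem~\ref{th:main}, the exponent $7/4$ is attainable for both tasks. To show that it is the limit, we build a team whose switching curve is a prescribed parabola. In this section, $\lambda=\lceil\log n\rceil$, and an error is \emph{rapidly decreasing} if it is $O(n^{-j})$ for every fixed $j$.

Let $L$ be a large multiple of $3$, let $n=L^2$, and let $R\in[\sqrt L,L]$ be an integer. Let $n/3+\xi$ and $n/3+\zeta$ be the counts of two outcomes in $n$ independent trials with three equally likely outcomes. Define
\[
G(\sigma,\mu)=\E\min\{\sigma-\zeta,\ -\xi^2/R,\ \mu\}.
\]

\begin{Lemma}\label{le:gadget}
Let $\sigma\in[-2,2]$, $\mu\in[-2L,0]$ and $\tau\in[-1,1]$ be rationals of $O(\lambda)$ bits. In time $\lambda^{O(1)}$ one can construct a model in $\mathcal C$, with $H=\lambda^{O(1)}$, whose first local laws are of two known types. Up to rapidly decreasing errors, $Q_1$ equals $RL^{-3}G(\sigma,\mu)$ for the first type and $\tau$ for the second.
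\end{Lemma}
\begin{proof}
See Appendix~\ref{ap:gadget}.
\end{proof}

\begin{Theorem}\label{th:hard}
Fix $D\ge2$ and $T\ge3$.
\begin{enumerate}
\item[(a)] If an exponent $\alpha>7/4$ is attainable, then, given $N$ and $0\le a<N$, the number of solutions of $j^2\equiv a\pmod N$ can be computed in randomized time polynomial in $\log N$.
\item[(b)] If an exponent $\alpha>5/2$ is attainable, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
\emph{The conclusion of (a) would refute the quadratic residuosity assumption of cryptography~\cite{GM}. It would also factor $N=p_1^2p_2$ for distinct primes $p_1,p_2$, because $0$ has exactly $p_1$ square roots modulo $N$. The hard models have coefficients and action sets that depend on $n$, so the theorem concerns algorithms that receive the model as input.}
\end{Remark}

\begin{proof}
We have $RL^{-3}G=O(1/L)$. An algorithm for the first task therefore gives $RL^{-3}G$ on taking $\tau=1$. An algorithm for the second task compares $RL^{-3}G$ with $\tau$ whenever they differ by more than twice its error bound, so it gives the same number by bisection on $\tau$. Repetition makes the failure probability small. In both cases we obtain $G(\sigma,\mu)$ within
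\begin{equation}\label{eq:oracle}
\lambda^{O(1)}L^3R^{-1}n^{-\alpha}.
\end{equation}

Let $\Lambda_h(t)=(h-|t|)_+$. Taking a second difference gives
\begin{multline}\label{eq:second}
2G(\sigma,\mu)-G(\sigma+h,\mu)-G(\sigma-h,\mu)\\
=\E\,\Lambda_h\big(\sigma-\zeta+\max\{\xi^2/R,-\mu\}\big).
\end{multline}
The local limit theorem~\cite[Theorem~22.1]{BR} gives, uniformly over integers $x,y$,
\begin{equation}\label{eq:llt}
\mathbb P(\xi=x,\zeta=y)=n^{-1}\phi(x/L,y/L)+O(L^{-3}),
\end{equation}
where $\phi$ is a fixed nondegenerate centred Gaussian density.

\emph{Part (a).} Write $\alpha=7/4+\eta$, and let $r(a)$ be the number of solutions. We may assume that $N$ is large and divisible by $3$. Indeed, if $3\nmid N$, we replace $N$ by $3N$ and choose the new $a$ to be $0$ modulo $3$ and unchanged modulo $N$. This preserves the count. In particular, $r(2)=0$.

Fix an integer $A\ge\max\{4,2/\eta\}$ and find a prime $M\in[N^A,2N^A]$ by random sampling. Put
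\[
R=NM^2,\qquad L=N^2R .
\]
Let $W(a)$ be~\eqref{eq:second} with $\sigma=-a/N$, $\mu=0$ and $h=1/N$. Define
\begin{align*}
\psi(x)&=\sum_{y\in\Z}\Lambda_{1/N}\big(x^2/R-a/N-y\big),\\
\phi_N(t)&=\phi(t/N,t^2).
\end{align*}
For each $x$, at most one $y$ contributes to $\psi(x)$, and it satisfies $|y-x^2/R|\le2$. Values $|x|>\lambda L$ have rapidly decreasing total weight. Thus~\eqref{eq:llt} yields
\[
W(a)=\frac1n\sum_{x\in\Z}\phi_N\Big(\frac{x}{RN}\Big)\psi(x)+O(\lambda/n).
\]

The function $\psi$ has period $R$ on the integers. Let $\bar\psi$ be its mean. Each derivative of $\phi_N$ is bounded in $L^1$ uniformly in $N$, and $\int\phi_N$ is bounded away from zero. By Poisson summation, the sum of $\phi_N(x/(RN))$ over any residue class modulo $R$ is $N\int\phi_N$, up to an error smaller than any fixed power of $1/N$. Since $n=N^{O(1)}$, we get
\begin{equation}\label{eq:W}
W(a)=Z\bar\psi+O(\lambda/n),
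\end{equation}
where $Z=RNn^{-1}\int\phi_N$ is of order $1/(NL)$ and does not depend on $a$.

To compute $\bar\psi$, write $x=x_0+NMx_1$ with $0\le x_0<NM$ and $0\le x_1<M$. Then
\[
x^2/R\equiv x_0^2/R+2x_0x_1/M\pmod 1 .
\]
If $M\nmid x_0$, the last term runs through all multiples of $1/M$ modulo $1$. The average over $x_1$ is then a Riemann sum of $\Lambda_{1/N}$, and equals $N^{-2}+O(M^{-2})$ by~\eqref{eq:EM} in Appendix~\ref{ap:lat}. If $x_0=Mj$, then $x^2/R\equiv j^2/N$, so $\psi(x)$ equals $1/N$ when $j^2\equiv a\pmod N$ and is zero otherwise. Hence
\[
\bar\psi=\frac{M-1+r(a)}{N^2M}+O(M^{-2}).
\]

Let $\hat W(a)$ be the computed value of $W(a)$. Multiply by $N^2M/Z=O(N^3ML)$ and use $L=N^3M^2$. Equations~\eqref{eq:oracle} and~\eqref{eq:W} give
\begin{multline*}
\frac{N^2M}{Z}\hat W(a)=M-1+r(a)\\
+O\Big(\frac{N^2+\lambda}{M}+\lambda^{O(1)}N^{7/2}n^{-\eta}\Big).
\end{multline*}
The error is $O(N^{-2})$, because $M\ge N^4$ and $n^\eta\ge N^8$. Therefore $r(a)$ is the integer nearest to $(M-1)\big(\hat W(a)/\hat W(2)-1\big)$.

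\emph{Part (b).} Manders and Adleman~\cite{MA} proved that it is NP-complete to decide, given $a,N,c$, whether $j^2\equiv a\pmod N$ has a solution with $0\le j\le c$. We may assume that $N$ is large and $a,c<N$. Take $R=N$, $L=3N$, $\sigma=-a/N$ and $h=1/(2N)$.

Evaluate~\eqref{eq:second} at $\mu=0$ and at $\mu=-(c^2+\frac12)/N$. The two integrands agree when $|\xi|>c$, and the second vanishes when $|\xi|\le c$. The difference of the two values is therefore
\[
h\,\mathbb P\big(|\xi|\le c,\ \xi^2-a=N\zeta\big).
\]
It is zero if there is no solution. Otherwise it is at least a constant times $n^{-3/2}$, by~\eqref{eq:llt}. The error~\eqref{eq:oracle} is $o(n^{-3/2})$, so the two cases can be distinguished.
\end{proof}

\section{Long horizons and discounted cost}\label{sec:long}

The factor $H^{CT}$ in Theorems~\ref{th:main} and~\ref{th:two} disappears if we allow all grid points to be active. The number of grid points is about the square root of the number of deep states.

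\begin{Theorem}\label{th:long}
Let Assumptions~\ref{as:poly} and~\ref{as:noise} hold, with any horizon $T$. A deterministic algorithm computes $\hat J$ and a fair strategy, stored in $\B Tn^{D/2}$ bits, with either of the following guarantees:
\begin{enumerate}
\item[(a)] time $\B Tn^{D/2}$ and $\Err\le\B T^3n^{-5/4}$;
\item[(b)] time $\B Tn^{D-1/2}$ and $\Err\le\varepsilon$.
\end{enumerate}
\end{Theorem}
\begin{proof}
If $n<b^{C_1}$, solve~\eqref{eq:dp} directly. If $T>n$, the bound in (a) holds for $\hat J=0$ and any strategy. In the remaining cases, use Proposition~\ref{pp:dp} with $\omega\le2HT$ and the second bound in~\eqref{eq:count}.
\end{proof}

\begin{Corollary}\label{co:disc}
Consider a time-invariant model with the cost $\E\sum_{t\ge1}\beta^{t-1}c(\mathfrak D_t)$, where $\beta\in(0,1)$ is a rational of at most $H$ bits. Let Assumptions~\ref{as:poly} and~\ref{as:noise} hold for all $t$. Then $\Err\le\varepsilon$ is reached with storage $n^{D/2}/(1-\beta)$ and time $n^{D-1/2}/(1-\beta)$, up to a factor $\big(H+\log\frac{n}{\varepsilon(1-\beta)}\big)^C$.
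\end{Corollary}
\begin{proof}
Truncate at $T=\lceil(1-\beta)^{-1}\ln\frac{16H}{\varepsilon(1-\beta)}\rceil$. Replace the weights $\beta^{t-1}$ by dyadic rationals in $[0,1]$ with error at most $\varepsilon/(16HT)$. These steps change the cost of any strategy by at most $\varepsilon/8$. The new model satisfies both assumptions with $\B$ in place of $H$. Apply Theorem~\ref{th:long}(b) with $\varepsilon/2$, and use a fixed law after time $T$.
\end{proof}

\begin{Remark}
\emph{In~\cite{AA}, $\sqrt n$ quantization levels give an error bound of order $n^{-1/2}$, and the discounted bound requires $\beta$ times the Lipschitz gain of the dynamics to be less than one. Under our assumptions, the same number of levels gives any accuracy for every $\beta<1$.}
\end{Remark}

\section{Major-minor setup}\label{sec:major}

Add one major agent, with at most $H$ states $x^0$ and at most $H$ actions $u^0$. Its state is observed by everyone, and its initial state is given. The costs and all transition probabilities may depend on $(x^0,u^0)$. Conditionally on the past, the major agent moves independently of the others.

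\begin{Corollary}\label{co:major}
Suppose that Assumption~\ref{as:poly} holds for each $(x^0,u^0)$, including for the transition probabilities of the major agent. Suppose that Assumption~\ref{as:noise} holds for the minor agents, with $(x^0,u^0,\gamma)$ in place of $\gamma$. Then Theorems~\ref{th:main}, \ref{th:two} and~\ref{th:long} and Corollary~\ref{co:disc} remain valid.
\end{Corollary}
\begin{proof}
Index the polynomials, and generate the active points, by the at most $H^C$ triples $(x^0,u^0,\gamma)$. The expectation in~\eqref{eq:dp} becomes a mixture, over the next major state, of sums of the form already treated. Approximate each sum as in~\eqref{eq:update}, with its own constant $a$. The mixture weights are polynomials of degree at most $H$ that form a probability vector. They do not amplify errors, and the degrees stay uniformly bounded over the stages. In Lemma~\ref{le:lip}, the recursion for $\Lambda_t$ gains an additive term $H^3T$. Hence we may still take $\omega=\min\{2HT,H^{CT}L/n\}$, and the rest of the proof is unchanged.
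\end{proof}

The service-management example of~\cite{AA} has binary users with positive transition probabilities, one server, polynomial costs and discounting. From any given initial state, it can therefore be solved to accuracy $\varepsilon$ in time $\sqrt n\,(\log(2n/\varepsilon))^{O(1)}$.

\section{Conclusions}\label{sec:conc}

For polynomial deep teams with nondegenerate noise, a fixed horizon and a fixed number of local states, polylogarithmic time gives the error $n^{-7/4}$ up to logarithmic factors. With two states it gives every power of $1/n$. With at least three states and three stages, the exponent $7/4$ is optimal unless quadratic residuosity is easy. Over long horizons, about $n^{D/2}$ stored numbers per stage replace the $n^D$ entries of the dynamic program.

The powers of $\log n$ come from quantifier elimination and are not optimized, so we make no claim of practical efficiency. We have not determined the best exponent for degenerate noise, and we prove no lower bound for the long-horizon results.

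\appendices

\section{Proof of Lemma~\ref{le:int}}\label{ap:int}

\emph{Step 1: a quadrature rule.} Let $g$ be smooth on $(a,a')$, with $|g|\le M$ and $g^{(r)}$ monotone. Let $y$ have distance at least $\Delta$ from both ends. An $r$-th finite difference with step $\Delta/(2r)$ is at most $2^rM$. By the mean value theorem, there is a point on each side of $y$ where $|g^{(r)}|\le M(4r/\Delta)^r$. Monotonicity gives the same bound at $y$.

Now let $I$ be a subinterval whose distance from the ends is $\Delta\ge32|I|$. Interpolation at $r$ equally spaced points of $I$ has error at most
\[
|I|^rM(4r/\Delta)^r/r!\le M2^{-r}.
\]
Remove two end pieces of relative length $2^{-r}$, divide the rest dyadically towards the ends, and cut each part into $32$ equal intervals. This gives $O(r)$ intervals of the above kind. Integrating the interpolants yields
\begin{equation}\label{eq:quad}
\int_a^{a'}g\approx(a'-a)\sum_{i}w_i\,g\big(a+\tau_i(a'-a)\big),
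\end{equation}
with error at most $3M2^{-r}(a'-a)$. The $O(r^2)$ rationals $w_i,\tau_i$ depend only on $r$ and are computable in time polynomial in $r$.

\emph{Step 2: removing one variable.} Write $F=F(x,y)$ with $y\in\R$, and let $r\le\B$. At each $(x,y)$, the value $v=F(x,y)$ is an isolated point of the fibre of the graph. It is therefore a root of a defining polynomial that is not identically zero in $v$, and a simple root of one of its $v$-derivatives $P$. This splits the domain into $\B$ tame pieces, on each of which $P(x,y,F)=0$ and $\partial_vP(x,y,F)\ne0$ for a fixed $P$.

Consider an open $y$-interval on which $F(x,\cdot)$ is continuous and stays in one piece. There it is smooth, and implicit differentiation gives
\[
\partial_y^{r+1}F=P_{r+1}(x,y,F)\big/\big(\partial_vP(x,y,F)\big)^{2r+1}.
\]
The polynomial $P_{r+1}$ has degree $O(r\deg P)$ and is computable in time $\B$. Refine the pieces by the signs of $P_{r+1}$ and $\partial_vP$.

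Let $Y$ be the set of $(x,y)$ at which $F(x,\cdot)$ is discontinuous or the refined piece is not locally constant in $y$. It is tame and has finite fibres. Take a cylindrical decomposition adapted to $Y$ and to the supporting cube. On each band $a(x)<y<a'(x)$ in the cube, $\partial_y^rF$ is monotone in $y$, so~\eqref{eq:quad} applies.

Each term of~\eqref{eq:quad}, extended by zero outside the base of its band, is a tame function of $x$ bounded by $2^{\B}$. For a suitable $r\le\B$, we have thus approximated $\int F(x,y)\,dy$, uniformly and to any prescribed precision $2^{-\B}$, by a sum of $\B$ such functions.

\emph{Step 3: iteration.} Apply Step 2 to each summand separately, with a larger $r$. The summands are never merged, and there are at most $D$ rounds, so all sizes remain $\B$. After $j$ rounds we have $\B$ real algebraic numbers, which we evaluate to $\B$ bits. This computes $\int F$.

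For the second quantity, stop after $j-1$ rounds. It remains to sum $\B$ tame functions of one variable over the integers. For each function, form the intervals of Step 2 and shrink them to have integer ends. Choose $r$ so that the end pieces of Step 1 are shorter than one. Sum each interpolating polynomial over the integers of its interval, using the formulas for sums of powers. Evaluate the remaining $\B$ integers individually.

\section{Proof of Lemma~\ref{le:lat}}\label{ap:lat}

The case $D=1$ follows from Lemma~\ref{le:int}, so let $D\ge2$. We use three classical estimates; see~\cite[Theorems~2.1 and~2.2]{GK} and~\cite[Lemma~4.8]{Titchmarsh}. Let $g$ be real and $C^2$ on a bounded interval $I$, and put $\Sigma=\sum_{j\in I\cap\Z}\mathrm e(g(j))$.
\begin{enumerate}
\item[(E1)] If $0<\mu\le|g''|\le2\mu$, then $\Sigma=O(|I|\mu^{1/2}+\mu^{-1/2}+1)$.
\item[(E2)] If $g'$ is monotone and $\dist(g',\Z)\ge\delta>0$, then $\Sigma=O(1/\delta)$.
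\item[(E3)] If $g'$ is monotone and $|g'|\le1/2$, then $\Sigma=\int_I\mathrm e(g)+O(1)$.
\end{enumerate}

\emph{Step 1: the estimator.} Define $\Phi(s)=\sum_{z\in\Z^D}F(z+s)$ on the torus $\R^D/\Z^D$. We will compute a set $\mathcal V$ of $\B$ primitive, pairwise nonparallel integer vectors such that
\begin{equation}\label{eq:ridge}
\sup_s|\Phi(s)-\Theta(s)|\le\B L^{D-5/2}
\end{equation}
for some trigonometric polynomial $\Theta$ whose nonzero frequencies are multiples of vectors in $\mathcal V$. Only the existence of $\Theta$ is needed.

Let $S_0(\Phi)$ be the mean of $\Phi$, and let $S_v(\Phi)$ be its mean over the subgroup $\{s:v\cdot s\in\Z\}$. The mean of a character over this subgroup is $1$ if its frequency lies in $\Z v$, and is $0$ otherwise. Hence the expression
\begin{equation}\label{eq:est}
S_0(\Phi)+\sum_{v\in\mathcal V}\big(S_v(\Phi)-S_0(\Phi)\big)
\end{equation}
equals $\Theta(0)$ when $\Phi$ is replaced by $\Theta$. By~\eqref{eq:ridge}, it is within $\B L^{D-5/2}$ of $\Phi(0)$, the desired sum.

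We have $S_0(\Phi)=\int F$. The Euclidean algorithm gives a unimodular integer matrix $U$ with first row $v$, and
\[
S_v(\Phi)=\sum_{m\in\Z}\int_{\R^{D-1}}F\big(U^{-1}(m,y)\big)\,dy .
\]
Thus Lemma~\ref{le:int} computes~\eqref{eq:est}. It remains to prove~\eqref{eq:ridge}.

\emph{Step 2: reduction to creases.} Let $A_i$ denote averaging over $s_i$. Then
\[
\Phi-S_0(\Phi)=\sum_{i=1}^DA_1\cdots A_{i-1}(\Phi-A_i\Phi).
\]
Averaging neither increases the supremum norm nor creates frequencies. By symmetry, it suffices to approximate $\Phi-A_D\Phi$.

For a continuous, compactly supported, piecewise polynomial $g$, Poisson summation and two integrations by parts give
\begin{equation}\label{eq:EM}
\sum_{j\in\Z}g(j+\sigma)-\int g=\int\kappa(y-\sigma)\,dg'(y),
\end{equation}
where
\[
\kappa(y)=-\sum_{m\ne0}\frac{\mathrm e(my)}{4\pi^2m^2}.
\]
Write $s=(s',s_D)$. Apply~\eqref{eq:EM} with $\sigma=s_D$ to $g=F(x,\cdot)$, for each $x\in\Z^{D-1}+s'$. This function has $\B$ polynomial pieces. By Markov's inequality, $|g'|\le\B/L$, and the piecewise second derivative has total variation at most $\B/L^2$. Since $\kappa$ has a bounded antiderivative, the absolutely continuous part of $dg'$ contributes at most $\B/L^2$. Its total over $x$ is at most $\B L^{D-3}$.

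The points where $\partial_yF(x,\cdot)$ jumps form $\B$ disjoint graphs of tame functions $h:\Omega\to[-L,L]$, with $\Omega\subseteq[-L,L]^{D-1}$. The size $w(x)$ of the jump is tame and satisfies $|w|\le\B/L$. It therefore suffices to approximate
\begin{equation}\label{eq:crease}
\sum_{x\in\Omega\cap(\Z^{D-1}+s')}w(x)\,\kappa\big(h(x)-s_D\big).
\end{equation}

Remove from $\Omega$ the points that have no neighbourhood on which $h$ is defined and $C^2$. They form a tame set with empty interior, which lies in the zero set of a nonzero polynomial of degree $\B$. By the Schwartz--Zippel bound, it contains at most $\B L^{D-2}$ points of any shifted lattice in the cube. These contribute at most $\B L^{D-3}$.

We will sum along lines whose direction $\nu$ is a nonzero vector in $\{0,1\}^{D-1}$. The lattice points of the cube lie on $O(L^{D-2})$ such lines. Each line meets a tame subset of $\Omega$ in $\B$ points and intervals on which $w$ and $\partial_\nu h$ are monotone. Partial summation removes $w$ at the cost of a factor $\B/L$. Consequently, an unweighted bound $O(\sqrt L)$, valid on all subintervals, gives the required total $\B L^{D-5/2}$.

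\emph{Step 3: curvature classes and high frequencies.} Let $\Xi(x)=L\max_\nu|\partial_\nu^2h(x)|$. By polarization, every second partial derivative of $h$ is at most $2\Xi/L$ in absolute value. For $0\le j\le\lceil2\log L\rceil$, put $\theta=2^j/L$. Class $0$ is the set $\{\Xi\le1/L\}$, and class $j\ge1$ is $\{\theta/2<\Xi\le\theta\}$. The remaining points have $\Xi>L$.

In this step, split the points outside class $0$ according to the first maximizing direction $\nu$, and sum along $\nu$. If $|\partial_\nu^2h|\ge\mu$ on an interval $I$, a second difference and $|h|\le L$ give $|I|\le4\sqrt{L/\mu}$. For the points with $\Xi>L$, the intervals have length $O(\sqrt L)$, and the boundedness of $\kappa$ suffices.

In a class with parameter $\theta$, expand $\kappa$ in~\eqref{eq:crease}. Call the frequency $m$ \emph{high} if $|m|>\theta^{-1/2}/4$. In class $0$, the trivial bound on each interval gives
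\[
O(L)\sum_{|m|>\sqrt L/4}m^{-2}=O(\sqrt L).
\]
In class $j\ge1$, we have $|I|=O(L/\sqrt\theta)$. By (E1) with $\mu=|m|\theta/(2L)$, the sum of $\mathrm e(mh)$ for a high frequency is
\[
O\big(\sqrt{|m|L}+\sqrt{L/(|m|\theta)}\big)=O\big(\sqrt{|m|L}\big).
\]
Summing with the weights $m^{-2}$ again gives $O(\sqrt L)$.

\emph{Step 4: each class has few slopes.} Fix a class and a coordinate $i$. Let $E\subseteq\R$ be the image of the class under $\partial_ih$. Choosing midpoints in a cylindrical decomposition gives a tame map $\tau\mapsto x(\tau)$ from $E$ into the class with $\partial_ih(x(\tau))=\tau$. Its coordinates lie in $[-L,L]$ and have $\B$ monotone pieces, so $\int_E\|x'(\tau)\|_1\,d\tau\le\B L$. Differentiation gives $1\le(2\theta/L)\|x'(\tau)\|_1$ outside a finite set. Hence $E$ has measure at most $\B\theta$.

Since $E$ is tame, it meets only $\B$ intervals $[\alpha_i,\alpha_i+\theta)$ with $\alpha_i\in\theta\Z$, and these can be listed in time $\B$. Doing this for all $i$ splits the class into $\B$ tame patches. On each patch,
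\[
\|\nabla h-\alpha\|\le\theta
\]
for a known rational vector $\alpha$ of $\B$ bits.

\emph{Step 5: low frequencies.} Fix a patch and a frequency with $1\le|m|\le\theta^{-1/2}/4$. In particular, $\sqrt\theta\le1/4$. Let $l$ be a coordinatewise nearest integer vector to $m\alpha$. On the patch, $\|m\nabla h-m\alpha\|\le\sqrt\theta/4$.

Suppose first that $|m\alpha_i-l_i|>\sqrt\theta$ for some $i$. Then $\dist(m\partial_ih,\Z)\ge3\sqrt\theta/4$. By (E2) in the $i$-th direction, each interval contributes $O(\theta^{-1/2})=O(\sqrt L)$.

Otherwise, $g(x)=mh(x)-l\cdot x$ satisfies $\|\nabla g\|\le5\sqrt\theta/4<1/2$. On the shifted lattice,
\[
\mathrm e\big(mh(x)-ms_D\big)=\mathrm e(l\cdot s'-ms_D)\,\mathrm e\big(g(x)\big).
\]
Apply (E3), with partial summation, to one coordinate at a time. This replaces the sum of $w\,\mathrm e(g)$ over the patch by its integral, with error at most $\B L^{D-3}$. The integral does not depend on $s$. The term is thus approximated by a constant multiple of the character with frequency $(l,-m)$. In both cases, the errors are summable with the weights $m^{-2}$.

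In the second case, for every $i$,
\[
|\alpha_i-l_i/m|\le\sqrt\theta/|m|\le1/(4m^2).
\]
By Legendre's theorem~\cite[Theorem~184]{HW}, a reduced fraction $p/q$ with $|\alpha_i-p/q|<1/(2q^2)$ is a convergent of the continued fraction of $\alpha_i$. So $(l,-m)$ is parallel to $(r_1,\dots,r_{D-1},-1)$, where each $r_i$ is a convergent of $\alpha_i$. There are $\B$ such tuples, and the Euclidean algorithm lists them.

Let $\mathcal V$ contain one primitive integer vector for each direction obtained in this way, over all patches, classes, creases and coordinates. Let $\Theta$ be $S_0(\Phi)$ plus the characters found above, after the averaging of Step 2. Then~\eqref{eq:ridge} holds.

\section{Proof of Lemma~\ref{le:ker}}\label{ap:ker}

Let $z\in\square_q$ be an integer point, so that $z/n\in\mathcal M_t$. For any probability vector $p$,
\[
\Big|\sum_yp_y\exp(i\vartheta_y)\Big|^2=1-\sum_{y,y'}p_yp_{y'}\big(1-\cos(\vartheta_y-\vartheta_{y'})\big).
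\]
Hence~\eqref{eq:cf} satisfies
\[
|\varphi(\vartheta)|\le\exp\Big(-\frac n2\sum_{y,y'}\Gamma_{yy'}(z/n)\big(1-\cos(\vartheta_y-\vartheta_{y'})\big)\Big).
\]
Let $\vartheta\in[-\pi,\pi]^D$. By Assumption~\ref{as:noise}, a path of at most $D$ edges joins a reference state to a state with $|\vartheta_y|=\|\vartheta\|$. The two angles of some edge are at circular distance at least $\|\vartheta\|/D$. Since $1-\cos a\ge2a^2/\pi^2$ for $|a|\le\pi$, we obtain
\[
|\varphi(\vartheta)|\le\exp\big(-n\|\vartheta\|^2/(5D^2H)\big).
\]

Fourier inversion gives
\[
\Pi_t(z'\mid z,\gamma)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}\varphi(\vartheta)\exp(-i\vartheta\cdot z')\,d\vartheta .
\]
Thus $\Pi_t\le\B L^{-D}$, and the region $\|\vartheta\|>\vartheta_*:=5DHb/L$ contributes a negligible amount.

For $\|\vartheta\|\le\vartheta_*$, put $a_x=\sum_yp_{xy}(z/n)(\exp(i\vartheta_y)-1)$. Then $|a_x|\le\vartheta_*\le1/4$, and the integrand is $\exp(Y)$, where
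\begin{align*}
Y&=\sum_xz(x)\ln(1+a_x)-i\vartheta\cdot z'\\
&=i\vartheta\cdot\big(nf_t(z/n,\gamma)-z'\big)+O(n\vartheta_*^2).
\end{align*}
For $z'\in\square_{q'}$, this gives $|Y|\le\B$.

Replace the exponentials in $a_x$ and the logarithms by Taylor polynomials of degree $\B$. This changes $Y$ negligibly, and it changes $\exp(Y)$ negligibly because $|\exp(Y)|\le1$. Since $|Y|\le\B$, the outer exponential can also be replaced by a Taylor polynomial of degree $\B$ with negligible error.

The result is a polynomial of degree $\B$ in the $3D$ variables $(z,z',\vartheta)$. Integrate it exactly over $\|\vartheta\|\le\vartheta_*$, take the real part, and multiply by a $b^2$-bit approximation of $(2\pi)^{-D}$. This defines $\hat\Pi_{q'}$. It is at most $\B L^{-D}$ in absolute value at the integer points, and~\eqref{eq:markov} extends the bound to the whole product.

\section{Proof of Lemma~\ref{le:gadget}}\label{ap:gadget}

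Let $\mathcal X=\{0,\dots,D\}$ and $\mathcal U=\{-4\lambda^2,\dots,4\lambda^2\}$. Let $\upsilon_+$, $\upsilon_0$ and $\upsilon_-$ be the fractions of agents whose actions are positive, zero and negative. At each time, write $\xi=n(d(1)-\frac13)$ and $\zeta=n(d(2)-\frac13)$. These are all affine functions of $\mathfrak D$.

Put $\Delta=\lfloor L/\lambda\rfloor$. Let $C_0$ be the mean of $\dist(j,\Delta\Z)^2$ over the residues $j$ modulo $\Delta$, which is computable from the formula for sums of squares.

All agents start in state $0$. At each step they draw their next states independently from a common distribution. The probabilities of states $1$ and $2$ are
\begin{align*}
&\big(\tfrac13,\ \tfrac12-\tfrac{\upsilon_0}6\big)&&\text{at time }1,\\
&\big(p,\ \tfrac16\big),\quad p=\tfrac13+\tfrac{\upsilon_+\xi}{2n},&&\text{at time }2.
\end{align*}
The remaining mass is spread evenly over the other states. Later transitions are uniform. Since $p\in[\frac16,\frac23]$, all probabilities are at least $1/(6D)$. The costs are
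\begin{align*}
c_1&=(1-\upsilon_0)\big(\tau-RL^{-3}(\sigma-n/6)\big),\\
c_2&=RL^{-3}\big(\upsilon_0(\sigma-\zeta)+\upsilon_-\mu\big)\\
&\qquad+4L^{-3}\big(np(1-p)-C_0\big),\\
c_3&=4L^{-3}\sum_{x,u}\mathfrak D(x,u)\big(u^2\Delta^2-2u\Delta\xi\big),
\end{align*}
and later costs are zero. These polynomials have degree at most four. Their coefficients, as polynomials in $\mathfrak D$, have size $\lambda^{O(1)}$ and $O(\lambda)$ bits. Thus the model lies in $\mathcal C$ with $H=\lambda^{O(1)}$.

At time $3$, it is optimal for all agents to use the same minimizing action. For $|\xi|\le2\lambda L\le4\lambda^2\Delta$, this gives
\[
V_3=4L^{-3}\big(\dist(\xi,\Delta\Z)^2-\xi^2\big).
\]

Suppose that $|\xi|\le\lambda L$ at time $2$. The next value $\xi'$ is a shifted binomial variable with mean $\upsilon_+\xi/2$ and variance $np(1-p)$. By Hoeffding's inequality, the probability that $|\xi'|>2\lambda L$ is rapidly decreasing. At the points $2\pi j/\Delta$ with $0<j<\Delta$, its characteristic function is at most $\exp(-c\lambda^2)$ in modulus, for a constant $c>0$. Thus $\xi'$ is uniform modulo $\Delta$, and $\E\dist(\xi',\Delta\Z)^2=C_0$, up to rapidly decreasing errors. To the same accuracy,
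\[
Q_2=RL^{-3}\big(\upsilon_0(\sigma-\zeta)+\upsilon_-\mu-\upsilon_+^2\xi^2/R\big).
\]
This is concave in $(\upsilon_+,\upsilon_0,\upsilon_-)$. Its minimum over the simplex is attained at a vertex, and each vertex corresponds to a constant local law. Hence, to the same accuracy,
\[
V_2=RL^{-3}\min\{\sigma-\zeta,\ -\xi^2/R,\ \mu\}.
\]

At time $1$, all agents take the same action. In either case, $|\xi|\le\lambda L$ at time $2$ except with rapidly decreasing probability. If the action is zero, then $(\xi,\zeta)$ has the law used to define $G$, and $Q_1=RL^{-3}G(\sigma,\mu)$ up to a rapidly decreasing error.

If the action is nonzero, then $\zeta$ has mean $n/6$ and is within $\lambda L$ of its mean, except with rapidly decreasing probability. Since $R\ge\sqrt L$ and $\mu\ge-2L$, the first entry attains the minimum in $V_2$. Thus $\E V_2=RL^{-3}(\sigma-n/6)$ and $Q_1=\tau$, up to rapidly decreasing errors.

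\end{document}
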